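# Air-FedGA Revisited: A Short Convergence Proof by Completing One Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Air-FedGA is a federated learning mechanism in which groups of workers aggregate their models over the air and update a global model asynchronously. Its main theorem, due to Ma *et al.*, gives linear convergence up to a residual caused by Non-IID data and channel errors. We give a shorter, self-contained proof. We treat the model received by the server as an exact gradient step plus a single error vector. One completed square and one induction then give a stronger bound for every step size $0<\gamma\le 1/L$. The original bound, stated for $1/(2L)<\gamma<1/L$, follows with all its constants. We also state the condition on group participation that the original proof uses implicitly. An example shows that the residual term needs such a condition, whereas the convergence factor is valid for every fixed schedule.

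## I. Introduction

In federated learning (FL), workers train a common model without pooling their data. Over-the-air computation lets many workers upload at once, provided that they transmit together. Air-FedGA [1] imposes this synchronization only inside groups, so that fast groups need not wait for slow ones.

The power control and grouping algorithms of [1] are both derived from one convergence bound [1, Theorem 1]. That bound accounts for three effects. **1) Non-IID data:** a group's gradient differs from the global gradient. **2) Channel errors:** the server receives a rescaled and noisy model. **3) Staleness:** a group starts from an old global model.

The original proof carries the first two effects separately through the smoothness inequality. It must then estimate their cross terms, which adds $\|\nabla F\|^2/(2L)$ to the bound and forces $\gamma>1/(2L)$. We combine the two effects before using smoothness, so that no cross term with the gradient has to be estimated. Table I compares the arguments.

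**Table I. Comparison of the two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| Data and channel errors | Tracked separately | One vector |
| Smoothness | Expansion, AM–GM, second expansion, regrouping | One completed square |
| Staleness | Recursion lemma, quoted without proof | Direct induction |
| Step size | $1/(2L)<\gamma<1/L$ | $0<\gamma\le 1/L$ |
| Contraction of a local step | $1-2\mu\gamma+\mu/L$ | $1-\mu\gamma$ |

Our contributions are the following.

- We prove a stronger form of the bound in four displayed steps (Theorem 1). The theorem of [1] follows by comparing constants (Corollary 1). No lemma from [1], or any other convergence result, is invoked.
- We clarify the role of the schedule. The residual in [1] can fail if participation frequencies are merely counts along a fixed schedule (Example 1). A bound with the same factor and a worst-group residual holds for every such schedule (Proposition 1). The main proof does not depend on this part.

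Section II discusses earlier work and Section III recalls the mechanism. Section IV contains the proofs, and Section V concludes.

## II. Related Works

### A. Asynchronous and Over-the-air Federated Learning

Xie *et al.* [2] study a server that takes a convex combination of its current model and a stale local model. Cao *et al.* [3] bound the optimality gap of synchronous over-the-air FL through the aggregation error. Zhao *et al.* [4] measure the effect of Non-IID data by a distance between label distributions. Ma *et al.* [1] bring these elements together. We keep their use of convexity at the server and their estimates for the sizes of the two errors.

Shi *et al.* [5] later analyze a decentralized mechanism with stochastic gradients. They obtain the local factor $1-\mu\gamma$ for $\gamma<\mu/(2L^2)$, and treat staleness by a matrix recursion lemma. However, their result has no channel errors and does not cover the step sizes of [1]. We know of no other proof of [1, Theorem 1].

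### B. Inexact Gradients and Delayed Recursions

Friedlander and Schmidt [6, Lemma 2.1] bound the progress of an inexact gradient step of size $1/L$. Versions for smaller steps appear in Ajalloeian and Stich [7] and Li *et al.* [8]. Our Eq. (7) is this classical estimate.

The exponent $1/(1+\tau_{\max})$ and the induction behind it come from Feyzmahdavian *et al.* [9]; see also [10, Lemma 3.1]. A product of per-round factors, which we use in Proposition 1, also appears in [5, Lemma 2].

These tools are not new, and we derive what we need of them in place. The simplification comes from applying the inexact-gradient estimate to the entire received model.

## III. System Model

### A. Federated Learning

We follow the notation of [1]. Worker $v_i$ holds $d_i$ samples. The workers are partitioned into groups $\mathcal V_1,\dots,\mathcal V_M$. Group $\mathcal V_j$ holds $D_j$ of the $D$ samples, and $\beta_j=D_j/D\in(0,1]$.

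The proportions of class $c_k$ at worker $v_i$, in group $\mathcal V_j$ and in the whole dataset are $\alpha_i^k$, $\beta_j^k$ and $\lambda_k$. Let $\ell_k(\mathbf w)=-\mathbb E_{\mathbf x|y=c_k}[\log p_k(\mathbf x,\mathbf w)]$ be the cross-entropy loss on class $c_k$, and put $G_k=-\nabla\ell_k$. The local and global losses are

$$
f_i=\sum_k\alpha_i^k\ell_k,\qquad F=\sum_i\frac{d_i}{D}f_i=\sum_k\lambda_k\ell_k. \tag{1}
$$

We write $\mathbf w^*$ for the minimizer of $F$ and $H(\mathbf w)=F(\mathbf w)-F(\mathbf w^*)$ for the optimality gap. The label skew of group $\mathcal V_j$ is $\Lambda_j=\sum_k|\lambda_k-\beta_j^k|$.

### B. The Air-FedGA Mechanism

*1) Local Training:* The initial model $\mathbf w_0$ is fixed. The group $\mathcal V_{j_t}$ active in round $t$ has started from $\mathbf w_{l_t}$, where $l_t=t-1-\tau_t\ge0$ and $0\le\tau_t\le\tau_{\max}$. Its workers compute $\mathbf w_t^i=\mathbf w_{l_t}-\gamma\nabla f_i(\mathbf w_{l_t})$. By Eq. (1), their weighted mean is

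$$
\bar{\mathbf w}_t=\sum_{v_i\in\mathcal V_{j_t}}\frac{d_i}{D_{j_t}}\mathbf w_t^i=\mathbf w_{l_t}+\gamma\sum_k\beta_{j_t}^kG_k(\mathbf w_{l_t}). \tag{2}
$$

*2) Aggregation:* The server receives $\sigma_tD_{j_t}\bar{\mathbf w}_t+\mathbf z_t$, where $\sigma_t$ is the power scaling factor and $\mathbf z_t$ is noise. With denoising factor $\eta_t>0$, the update [1, Eq. (10)] is

$$
\mathbf w_t=(1-\beta_{j_t})\mathbf w_{t-1}+\beta_{j_t}\tilde{\mathbf w}_t,\qquad 
\tilde{\mathbf w}_t=\frac{\sigma_t}{\sqrt{\eta_t}}\bar{\mathbf w}_t+\frac{\mathbf z_t}{D_{j_t}\sqrt{\eta_t}}. \tag{3}
$$

The numbers $\sigma_t$ and $\eta_t$ may depend on the round and on the active group. The noise has mean zero and is independent of $(j_t,l_t,\mathbf w_0,\dots,\mathbf w_{t-1})$. As in [1, Eqs. (29)–(30)], its variance $\sigma_0^2$ means $\mathbb E\|\mathbf z_t\|^2$. It need not be Gaussian.

## IV. Convergence Analysis

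### A. Assumptions

Let $\mathbb E_t$ denote expectation conditional on $(j_t,l_t)$. The following are assumed for all $\mathbf u,\mathbf v$ and all rounds $1\le t\le T$.

**Assumption 1** (Smoothness). $F(\mathbf v)\le F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v-\mathbf u\rangle+\frac L2\|\mathbf v-\mathbf u\|^2$.

**Assumption 2** (Strong convexity). $F(\mathbf v)\ge F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v-\mathbf u\rangle+\frac\mu2\|\mathbf v-\mathbf u\|^2$, where $\mu>0$.

In [1] these are imposed on every local loss, and $F$ inherits them by averaging. The bound in [1] also needs $\mu>0$, since it divides by $\mu$. Clearly $\mu\le L$. Minimizing both sides of Assumption 2 over $\mathbf v$ gives the Polyak–Łojasiewicz inequality

$$
\|\nabla F(\mathbf u)\|^2\ge2\mu H(\mathbf u). \tag{4}
$$

**Assumption 3** (Gradient bound). $\mathbb E_t\|G_k(\mathbf w_{l_t})\|^2\le G^2$ for every $k$.

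**Assumption 4** (Model bound). $\mathbb E_t\|\bar{\mathbf w}_t\|^2\le W_t^2$.

These follow from the uniform bounds $\|G_k(\mathbf w)\|\le G$ and $\|\mathbf w_t^i\|\le W_t$ of [1]. We use the weaker forms because a strongly convex function cannot have a bounded gradient on the whole space (cf. [11]). Read literally, the hypotheses of [1] are therefore never met. Assumptions 1–4 are met, for example, by strongly convex quadratic losses with Gaussian noise.

**Assumption 5** (Participation). $\Pr(j_t=j)=\psi_j$, and each event $\{j_t=j,\ l_t=l\}$ is independent of $\mathbf w_{t-1}$ and of $\mathbf w_l$.

In [1], $\psi_j$ is called a relative frequency, and no probability model is stated. Assumption 5 spells out the model used in the proof there. That proof averages $j_t$ with weights $\psi_j$ while holding $\mathbf w_{t-1}$ and $\mathbf w_{l_t}$ fixed, and treats $l_t$ as a non-random index [1, Eqs. (29)–(31)]. Our formulation includes this case and also lets the staleness depend on the active group. Section IV-C examines what happens without it.

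### B. Analysis of Convergence Bound

Set

$$
B=\sum_j\psi_j\beta_j,\qquad C_t=\Big(\frac{\sigma_t}{\sqrt{\eta_t}}-1\Big)^2W_t^2+\frac{\sigma_0^2}{D_{j_t}^2\eta_t},\qquad C=\max_{1\le t\le T}C_t .
$$

As in the recursion of [1], $C$ and $\tau_{\max}$ are constants. For a random schedule, the maxima therefore range over its possible outcomes as well.

**Theorem 1.** *Let Assumptions 1–5 hold and let $0<\gamma\le1/L$. Then, for $0\le t\le T$,*

$$
\mathbb E H(\mathbf w_t)\le\hat\rho^{\,t}H(\mathbf w_0)+\hat\delta, \tag{5}
$$

*where*

$$
\hat\rho=(1-\mu\gamma B)^{\frac1{1+\tau_{\max}}},\qquad \hat\delta=\frac1B\sum_j\psi_j\beta_j\delta_j,\qquad \delta_j=\frac{(\Lambda_jG+\sqrt C/\gamma)^2}{2\mu}.
$$

*Proof.* Condition on $j_t=j$ and $l_t=l$, and put $\mathbf g=\nabla F(\mathbf w_l)$. By Eqs. (1)–(3), the error $\mathbf e=\tilde{\mathbf w}_t-(\mathbf w_l-\gamma\mathbf g)$ relative to an exact gradient step is

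$$
\mathbf e=\gamma\sum_k(\beta_j^k-\lambda_k)G_k(\mathbf w_l)+\left[\Big(\frac{\sigma_t}{\sqrt{\eta_t}}-1\Big)\bar{\mathbf w}_t+\frac{\mathbf z_t}{D_j\sqrt{\eta_t}}\right]. \tag{6}
$$

The noise is centered and independent of $\bar{\mathbf w}_t$, so the bracket has mean square at most $C$ by Assumption 4. Assumption 3 and the triangle inequality for the root mean square give $\mathbb E_t\|\mathbf e\|^2\le(\gamma\Lambda_jG+\sqrt C)^2=2\mu\gamma^2\delta_j$.

Apply Assumption 1 with $L\le1/\gamma$, complete the square, and use Eq. (4):

$$
\begin{aligned}
H(\tilde{\mathbf w}_t)&\le H(\mathbf w_l)+\langle\mathbf g,\tilde{\mathbf w}_t-\mathbf w_l\rangle+\frac{\|\tilde{\mathbf w}_t-\mathbf w_l\|^2}{2\gamma}\\
&=H(\mathbf w_l)-\frac\gamma2\|\mathbf g\|^2+\frac{\|\mathbf e\|^2}{2\gamma}
\;\le\;(1-\mu\gamma)H(\mathbf w_l)+\frac{\|\mathbf e\|^2}{2\gamma}.
\end{aligned} \tag{7}
$$

Since $H$ is convex, Eq. (3) now yields

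$$
\mathbb E_tH(\mathbf w_t)\le(1-\beta_j)\,\mathbb E_tH(\mathbf w_{t-1})+\beta_j(1-\mu\gamma)\,\mathbb E_tH(\mathbf w_l)+\mu\gamma\beta_j\delta_j. \tag{8}
$$

All coefficients are nonnegative, because $\mu\gamma\le1$.

Eq. (5) is clear for $t=0$. Suppose that it holds at all indices below $t$, and let $m=\max\{0,t-1-\tau_{\max}\}$. By Assumption 5, the two expectations on the right of Eq. (8) equal their unconditional values. Both indices are at least $m$, so both values are at most $\hat\rho^{\,m}H(\mathbf w_0)+\hat\delta$. Averaging over $(j,l)$ gives

$$
\mathbb EH(\mathbf w_t)\le(1-\mu\gamma B)\big(\hat\rho^{\,m}H(\mathbf w_0)+\hat\delta\big)+\mu\gamma B\hat\delta=\hat\rho^{\,m+1+\tau_{\max}}H(\mathbf w_0)+\hat\delta. \tag{9}
$$

As $m+1+\tau_{\max}\ge t$, this proves Eq. (5). ∎

The original theorem follows by weakening the constants.

**Corollary 1** ([1, Theorem 1]). *Let Assumptions 1–5 hold and let $\frac1{2L}<\gamma<\frac1L$. Then*

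$$
\mathbb E[F(\mathbf w_T)]-F(\mathbf w^*)\le\rho^T\big(F(\mathbf w_0)-F(\mathbf w^*)\big)+\delta, \tag{10}
$$

*where*

$$
\rho=\Big[1-\Big(2\mu\gamma-\frac\mu L\Big)B\Big]^{\frac1{1+\tau_{\max}}}\in(0,1),\qquad
\delta=\frac{\sum_j\psi_j\beta_j(\gamma L\Lambda_j^2G^2+L^2C)}{(2\mu\gamma L-\mu)B}.
$$

*Proof.* We have $0<2\mu\gamma-\mu/L<\mu\gamma<1$, so $0<\hat\rho<\rho<1$. The number $s=\gamma L$ satisfies $0<2s-1\le s^2\le s$. Together with $(x+y)^2\le2x^2+2y^2$, this gives

$$
\mu\delta_j\le\Lambda_j^2G^2+\frac{L^2C}{s^2}\le\frac{s\Lambda_j^2G^2+L^2C}{2s-1}. \tag{11}
$$

Hence $\hat\delta\le\delta$. ∎

### C. Discussions

The threshold $1/(2L)$ is a feature of the earlier proof rather than of the mechanism. As $\gamma$ decreases to $1/(2L)$, the factor $\rho$ tends to $1$ and any nonzero $\delta$ diverges. In contrast, $\hat\rho$ stays away from $1$ and $\hat\delta$ stays bounded.

Assumption 5 is an idealization. In a deployed system, completion times determine both the active group and its staleness. One might therefore wish to read $\psi_j$ as the fraction of rounds given to $\mathcal V_j$ in a fixed schedule. Under that reading, Assumptions 1–4 do not imply Eq. (10).

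**Example 1.** Take a scalar model and two classes with losses $\ell_1(w)=(w-1)^2/2$ and $\ell_2(w)=(w+1)^2/2$. These are cross-entropy losses if each class has a single input whose correct label receives probability $e^{-\ell_k(w)}$.

Take three one-worker groups with equal data sizes. Group 1 is balanced, group 2 holds only class 1, and group 3 holds only class 2. Then $H(w)=w^2/2$, $L=\mu=1$, $\Lambda_1=0$ and $\Lambda_2=\Lambda_3=1$. Choose $\gamma=3/4$, $w_0=0$, no noise, and $\sigma_t=\eta_t=1$ for $t\ge1$, so that $C=0$.

Let group 1 finish $T-2$ times before group 2, and then group 3, deliver their first updates, both computed from $w_0$. Then

$$
w_0=\dots=w_{T-2}=0,\qquad w_{T-1}=\tfrac14,\qquad w_T=\tfrac23\cdot\tfrac14-\tfrac14=-\tfrac1{12}.
$$

All local and global models lie in $[-1,1]$, so $G=2$ and $W_t=1$ are valid. With $\psi_2=\psi_3=1/T$, the right side of Eq. (10) is $12/T$, while the left side is $1/288$. The inequality fails for $T>3456$.

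Only the averaging in the residual is at fault. The convergence factor is valid for every fixed schedule.

**Proposition 1.** *Let Assumptions 1–4 hold and let $0<\gamma\le1/L$. Let $(j_t,l_t)_{t\le T}$ be non-random, and let $\psi_j$ be the fraction of rounds with $j_t=j$. Then*

$$
\mathbb EH(\mathbf w_T)\le\hat\rho^{\,T}H(\mathbf w_0)+\max_j\delta_j .
$$

*Proof.* Put $\theta=(1-\mu\gamma)^{1/(1+\tau_{\max})}$ and $Q_t=\mathbb EH(\mathbf w_t)-\max_j\delta_j$. Eq. (8) did not use Assumption 5, and it gives

$$
Q_t\le(1-\beta_{j_t})Q_{t-1}+\beta_{j_t}\theta^{1+\tau_{\max}}Q_{l_t}.
$$

Let $P_t=\prod_{r=1}^t(1-\beta_{j_r}+\beta_{j_r}\theta)$, with $P_0=1$. Every factor lies in $[\theta,1]$, so $\theta^{\tau_{\max}}P_{l_t}\le P_{t-1}$. Induction then gives $Q_t\le P_tH(\mathbf w_0)$. Finally, AM–GM and the concavity of $x\mapsto x^{1/(1+\tau_{\max})}$ give

$$
P_T^{1/T}\le1-B+B\theta\le\big(1-B+B(1-\mu\gamma)\big)^{\frac1{1+\tau_{\max}}}=\hat\rho. \qquad ∎
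$$

By Eq. (11), the bound (10) therefore holds for every fixed schedule once each $\Lambda_j$ is replaced by $\max_j\Lambda_j$. It holds unchanged when all groups have the same skew.

## V. Conclusion

We have proved the convergence theorem of Air-FedGA by viewing each received model as one inexact gradient step. The argument needs no estimate of cross terms with the gradient and no separate recursion lemma. It improves the constants and removes the lower limit on the step size. The frequency-weighted residual relies on the participation model implicit in the original analysis, while the convergence factor holds for every fixed schedule with bounded staleness.
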